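\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\GLS}{\mathrm{GLS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
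\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When an Exact Diffusion Score Cannot Beat Least Squares: A Computational Threshold for Network Identification under LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion score of non-Gaussian process noise can yield edge-weight estimates far more accurate than least squares, but only through a nonconvex likelihood. We determine the worst-case record length $T$ needed to realize this gain in polynomial time. We work in the oracle setting, with observed states, a known support of maximum degree $\Delta$, and a known residual law. Residuals are sub-Gaussian and independent across nodes and time, and each has a Gaussian part of relative variance at least of order $1/G$, which caps the gain at $O(G)$. Both $G$ and $T$ are polynomial in the number $N$ of nodes. First, we show that at noise level $\kappa$ the smoothed likelihood keeps its curvature under residual shifts of size $\kappa$, up to a logarithmic factor. Annealed scoring therefore attains the Cram\'er--Rao risk once $T$ exceeds $\Delta+G\min\{\Delta,G\}$ by a polylogarithmic factor. Second, we assume that learning with errors (LWE) is hard and let $T$ be polynomially smaller than $G\min\{\Delta,G\}$. We construct a star with one non-Gaussian node on which no polynomial-time estimator improves on least squares by any fixed percentage, although exhaustive search gains a factor of order $G$. Third, under the same assumption, this conclusion holds on a bipartite graph with one common law at all nodes when $T$ is polynomially smaller than $G$. The proof shows that LWE stays hard when the secret matrix is sampled from both sides.
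\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} weights of a networked dynamical system are usually estimated by second-order methods~\cite{mateos}, which ignore the shape of the process noise. Peng, Tang, Yang, and Shen~\cite{peng} showed how to use that shape through the score of a diffusion model. For a fixed network with known support, known residual law, and observed states, their estimator approaches the Cram\'er--Rao bound as the record grows and the smoothing vanishes. Since the objective can be nonconvex at small noise levels, they start at a large level and anneal. Their asymptotic theory does not say how long the record must be before a fast algorithm can realize the gain.

Three lines of research bear on this question. First, \emph{smoothed likelihood methods} give positive results. The trust region of~\cite[Thm.~3]{peng} has radius of order $\kappa^6$ at noise level $\kappa$. For a scalar location parameter, Gupta \emph{et al.}~\cite{glpv} analyze the smoothed likelihood on a radius of order $\kappa^2\sqrt{I_\kappa}$, where $I_\kappa$ is the smoothed Fisher information. Feng \emph{et al.}~\cite{feng} find the most efficient convex loss for regression. Second, \emph{lower bounds for restricted algorithms} indicate that non-Gaussian regression can be hard. Message passing predicts hard phases~\cite{barbier}, and statistical-query bounds are known for planted regression~\cite{compton}. Closest to our setting, Diakonikolas \emph{et al.}~\cite{dgklp} study $d$-dimensional regression with discrete Gaussian noise of spacing $\alpha$. They prove a statistical-query bound $\widetilde\Omega(\sqrt d/\alpha^2)$ and conjecture that the dependence on $d$ is linear. Third, \emph{lattice reductions} apply to all polynomial-time algorithms. Continuous LWE~\cite{brst} is as hard as LWE~\cite{regev,gvv}, and it makes periodic functions of Gaussian inputs hard to learn~\cite{szb}. We use the method of Gupte, Vafa, and Vaikuntanathan~\cite{gvv} for turning LWE inputs into Gaussian vectors and randomizing the direction of the secret.

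These lower bounds concern independent samples. In a network, each regressor is the previous response, and each edge enters the equations of both endpoints. We give reductions that handle both features. They show that a network with finely multimodal forcing can be computationally indistinguishable from a Gaussian one, so the Gaussian error bound applies with its exact constant. An improved analysis of annealing shows where this obstruction ends.

\subsection{Contributions and Organization}

Except for the trust radius, the results concern the oracle model of Section~\ref{sec:model}, where residuals are independent across nodes and time and the Fisher gain is at most $2G$.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{A nearly linear trust radius and efficient annealing.}
For bounded-plus-Gaussian residuals and bounded states, we enlarge the radius of order $\kappa^6$ to order $\kappa/\log^{3/2}(1/\kappa)$. In the oracle model, annealed scoring attains the Cram\'er--Rao risk from $(\Delta+G\min\{\Delta,G\})\log^{50}N$ steps.

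\item \textbf{A matching lower bound with the exact constant.}
Assuming LWE, least squares is asymptotically optimal among polynomial-time estimators on an explicit star whenever $T$ is polynomially smaller than $G\min\{\Delta,G\}$. The obstruction is computational, since exhaustive search is efficient on the same record.

\item \textbf{Hardness with a common residual law.}
Assuming LWE, the same holds with identically distributed residuals on a complete bipartite graph whenever $T$ is polynomially smaller than $G$. The degree can be any small power of $N$, so the exponent of $G$ is optimal in the limit of small degree.
\end{itemize}

Section~\ref{sec:model} states the problem. Section~\ref{sec:upper} gives the trust radius and the algorithm, and Section~\ref{sec:lower} gives the lower bounds. Limitations and conclusions follow, and the longer proofs are in the appendices.

\emph{Notation.} We write $\ell=\log N$, $\Tor=\R/\Z$, and $\norm{u}_\Omega^2=u^\top\Omega u$. The $\calN(0,\Sigma)$ density is $\varphi_\Sigma$, and $\varphi$ is the standard one. Loewner bounds $(1-\epsilon)\Omega\preceq Q\preceq(1+\epsilon)\Omega$ are abbreviated $Q=(1\pm\epsilon)\Omega$. A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-k})$ for every $k$. Limits are taken as $N\to\infty$. Positive constants $c,C$ may change between lines and depend only on the parameters declared fixed.

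\section{Model and Problem Statement}
\label{sec:model}

\subsection{Dynamics and Residual Law}

Let $\calS$ be a known set of $M\ge1$ edges on $N$ nodes, with maximum degree $\Delta$, and let $L(w)$ be the Laplacian with weights $w\in\R^{\calS}$. We use the model of~\cite{peng}, with the step size absorbed into the weights:
\begin{equation}
x_{t+1}=A(w^\star)x_t+r_{t+1},\qquad A(w)=\beta\Id-L(w).
\label{eq:model}
\end{equation}
The constants $0<\beta\le\bar a<1$ are fixed. A vector $w$ is \emph{admissible} if $w\ge0$ and $\norm{A(w)}\le\bar a$. The estimator sees a stationary record $x_0,\ldots,x_T$.

\begin{assumption}
\label{ass:res}
The $r_t$ are i.i.d.\ with independent coordinates $r_i=c_i+\sigma_i\epsilon_i$. Here $c_i$ is bounded, $\epsilon_i\sim\calN(0,1)$ is independent of $c_i$, and $G^{-1/2}\le\sigma_i\le1$. Moreover, $\E r_i=0$, $\frac12\le\Var r_i\le2$, and $\E e^{r_i^2/4}\le2$. Both $G$ and $T$ are at most a fixed power of $N$.
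\end{assumption}

These laws belong to the bounded-plus-Gaussian class of~\cite[Assumption~3]{peng}.

\subsection{Two Benchmarks}

Define $\Xi(x)$ by $\Xi(x)u=L(u)x$, and let $I_i\le\sigma_i^{-2}$ be the Fisher information of $r_i$. The Cram\'er--Rao and generalized least-squares covariances are $V_0=\Omega_0^{-1}$ and $V_\GLS=\Omega_\GLS^{-1}$, where
\begin{align*}
\Omega_0&=\E[\Xi(x_t)^\top\diag(I_i)\,\Xi(x_t)],\\
\Omega_\GLS&=\E[\Xi(x_t)^\top\diag(1/\Var r_i)\,\Xi(x_t)].
\end{align*}
Thus $V_0\preceq V_\GLS\preceq2GV_0$. We call $\widehat w$ \emph{efficient} if there is an event $\calE$ of probability $1-o(1)$ with
\begin{equation}
T\,\E\big[\norm{\widehat w-w^\star}_{\Omega_0}^2\one_{\calE}\big]\le(1+o(1))M .
\label{eq:eff}
\end{equation}
The value $M$ is the risk of an unbiased estimator with covariance $V_0/T$.

\subsection{Computational Assumption}

In the lower bounds, a polynomial-time algorithm is a family of randomized polynomial-size circuits. As in~\cite{brst,gvv}, we describe reductions over the reals and suppress rounding to polynomially many bits.

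\begin{assumption}[LWE]
\label{ass:lwe}
Let $s$ be uniform on $\{\pm1\}^n$, and let $\alpha$ be any inverse polynomial in $n$. Polynomially many samples
\[
(a_t,\ \ip{s}{a_t}+\zeta_t)\in\Tor^n\times\Tor,
\]
with independent uniform $a_t$ and $\zeta_t\sim\calN(0,\alpha^2)$, cannot be distinguished from uniform samples in polynomial time with non-negligible advantage.
\end{assumption}

This form follows from standard LWE with arbitrary polynomial modulus-to-noise ratio~\cite{regev} by the binary-secret reductions of~\cite{blprs,micciancio} and the passage to continuous samples in~\cite{gvv}. Adding noise extends it to larger $\alpha$. A hybrid argument extends it to polynomially many independent secrets that share the $a_t$.

\section{Trust Radius and Efficient Annealing}
\label{sec:upper}

\subsection{Stability of the Smoothed Score}

\begin{theorem}
\label{thm:radius}
Let $r$ be a bounded random vector plus an independent, possibly degenerate Gaussian vector, in any dimension. Let $U=r+\kappa\epsilon$, with $\epsilon\sim\calN(0,\Id)$ independent of $r$, have density $p$. For a unit vector $v$, put $s_v=\partial_v\log p$ and $I_v=\E s_v(U)^2$, and let $\Lambda\ge\max\{2,\log(e/(\kappa^2I_v))\}$. There is a universal $C$ such that, for $\norm{\delta}\le\kappa/\sqrt\Lambda$,
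\begin{equation}
\E\big(s_v(U+\delta)-s_v(U)\big)^2\le C\Lambda^3\frac{\norm{\delta}^2}{\kappa^2}\,I_v .
\label{eq:stab}
\end{equation}
Moreover, $F(\delta)=\KL(p(\cdot-\delta)\,\|\,p)$ satisfies
\begin{equation}
\big|v^\top\nabla^2F(\delta)v-I_v\big|\le C\Lambda^{3/2}\frac{\norm{\delta}}{\kappa}\,I_v .
\label{eq:curv}
\end{equation}
[Proved in Appendix~\ref{app:radius}.]
\end{theorem}

Both errors are proportional to $I_v$. This matters because $I_v$ can be of order one while individual score values are of order $1/\kappa$.

\begin{corollary}
\label{cor:radius}
Let the residual satisfy~\cite[Assumption~3]{peng}, which allows dependent coordinates and dependence on the state, and let its conditional covariance be at most $\bar\lambda\Id$. Let $\pi$ be supported on $\{\norm{x}\le R_x\}$, and put $\Lambda=2+\log(1+\bar\lambda/\kappa^2)$. The population objective $R_{\kappa,\pi}$ of~\cite{peng} satisfies $\nabla^2R_{\kappa,\pi}(w)\succeq\frac12\nabla^2R_{\kappa,\pi}(w^\star)$ whenever
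\[
\norm{w-w^\star}\le c\,\kappa\big/\big(\sqrt N R_x\Lambda^{3/2}\big).
\]
\end{corollary}

\begin{proof}
Up to a constant, $R_{\kappa,\pi}(w)$ is the $\pi$-average of $F(\Xi(x)(w-w^\star))$, with $F$ built from the residual law at $x$~\cite[Thm.~2(b)]{peng}. Apply~\eqref{eq:curv}, using $I_v\ge1/(\bar\lambda+\kappa^2)$ and $\norm{\Xi(x)}\le\sqrt{2N}\norm{x}$~\cite[Lemma~1]{peng}.
\end{proof}

\subsection{Annealed Scoring}

Isolated nodes carry no information and are discarded. For a node $i$, let $z_{t,i}\in\R^{d_i}$ be the restriction of $x_t$ to $i$ and its neighbors, and let $\theta_i^\star$ be the corresponding part of row $i$ of $A(w^\star)$. Then
\[
x_{t+1,i}=\ip{\theta_i^\star}{z_{t,i}}+r_{t+1,i}.
\]
We have $\norm{\theta_i^\star}_1\le3$, since the off-diagonal entries of the row are nonnegative and sum to $\beta-A_{ii}\le2$.

For $\kappa\in[\sigma_i,1]$, let $s_{i,\kappa}$ and $I_{i,\kappa}$ be the score and Fisher information of $c_i+\kappa\epsilon$. We assume they can be evaluated. With fresh noise $\epsilon'_t\sim\calN(0,\kappa^2-\sigma_i^2)$, define the working response
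\begin{equation}
y_{t,i}(\theta,\kappa)=\ip{\theta}{z_{t,i}}
-\frac{s_{i,\kappa}\big(x_{t+1,i}+\epsilon'_t-\ip{\theta}{z_{t,i}}\big)}{I_{i,\kappa}} .
\label{eq:work}
\end{equation}
Algorithm~\ref{alg:main} combines the noise injection and annealing of~\cite{peng} with classical one-step scoring~\cite{vdv}. It solves $O(N\ell)$ convex quadratic programs.

\begin{algorithm}[t]
\caption{Annealed scoring}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $J=\lceil2\log_2(GT)\rceil+1$. Form blocks $0,\ldots,J$ of $n_0=\lfloor T/\ell^2\rfloor$ state pairs and a final block of the remaining pairs, with gaps of $2\lceil\ell^2\rceil$ steps.
\FOR{each node $i$}
\STATE On block $0$, regress $x_{t+1,i}$ on $z_{t,i}$ by least squares over $\{\norm{\theta}_1\le3\}$, giving $\theta_i$.
\FOR{$j=1,\ldots,J$}
\STATE Set $\kappa_j=\max\{2^{1-j},\sigma_i\}$.
\STATE On block $j$, regress $y_{t,i}(\theta_i,\kappa_j)$ on $z_{t,i}$ in the same way, giving the new $\theta_i$.
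\ENDFOR
\ENDFOR
\STATE On the final block, return the minimizer over $\R^{\calS}$ of $\sum_{t,i}I_i\big(y_{t,i}(\theta_i,\sigma_i)-[A(w)x_t]_i\big)^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:res}, suppose that
\begin{equation}
T\ge\big(\Delta+G\min\{\Delta,G\}\big)\,\ell^{50}.
\label{eq:Tupper}
\end{equation}
Then Algorithm~\ref{alg:main} is efficient, uniformly over graphs, admissible weights, and residual laws. [Proved in Appendix~\ref{app:upper}.]
\end{theorem}

\begin{remark}
Suppose the degree is bounded and the smoothed information stays of order one until $\kappa$ is near $G^{-1/2}$. The pilot error is then of order $T^{-1/2}$. Entering a region of radius $\kappa^6$ takes $T$ of order $G^6$, and entering one of radius $\kappa^2\sqrt{I_\kappa}$ takes about $G^2$. Theorem~\ref{thm:upper} needs only $G$, up to logarithms. We have not optimized the power of $\ell$.
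\end{remark}

\section{Computational Lower Bounds}
\label{sec:lower}

From now on, $G=N^{e_G}$ and $T=\lfloor N^{e_T}\rfloor$, and the degree is at most $N^{e_\Delta}$. The exponents $e_G,e_T>0$ and $e_\Delta\in(0,1]$ are fixed.

\subsection{Hard Instances}

Put $\omega=\sqrt{G-1}$ and $h=2\pi/\omega$, and let
\begin{equation}
H(r)=h\sum_{k\in\Z}\varphi_{\omega^{-2}}(r-kh)=\sum_{k\in\Z}e^{-k^2/2}\cos(k\omega r).
\label{eq:H}
\end{equation}
The product $\varphi H$ has integral $1+\negl$. Completing the square shows that, once normalized, it is the density of $c+G^{-1/2}\epsilon$, where $c=(1-1/G)kh$ with probability proportional to $\exp(-(1-1/G)k^2h^2/2)$. The \emph{comb law} is obtained by conditioning on $|c|\le\ell$, a negligible change.

The comb law is symmetric, has variance $1+\negl$, and has $\E e^{r^2/4}\le\sqrt2+\negl$. It therefore satisfies Assumption~\ref{ass:res} with $\sigma_i=G^{-1/2}$. Integration by parts against $\sin\omega r$ shows that its Fisher information is at least
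\begin{equation}
(\omega\,\E\cos\omega r)^2=(e^{-1}-o(1))\,G\ge G/3
\label{eq:combI}
\end{equation}
for large $N$. It is a mixture of polynomially many Gaussians, so its exact score is computable in polynomial time at every noise level.

Each hard graph is complete bipartite on $N_0$ nodes, where $N^{c}\le N_0\le N^{-c}\sqrt T$, and the remaining nodes are isolated. Let
\begin{equation}
\Pi=\calN(\bar w\one,\tau^2\Id),\qquad \bar w=\frac{\beta}{2N_0},\qquad\tau^2=\frac1{N_0\sqrt T}.
\label{eq:prior}
\end{equation}
The box $\mathcal B=\{w:\max_e|w_e-\bar w|\le\bar w/\ell\}$ has $\Pi$-mass $1-\negl$. Its points are positive and admissible, because $0\preceq L(w)\preceq N_0(\max_ew_e)\Id\preceq\beta\Id$. We draw $w^\star$ from $\Pi$ conditioned on $\mathcal B$.

Such a sequence of instances is \emph{least-squares hard} if, for every $\varepsilon>0$ and every polynomial-time estimator,
\begin{equation}
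\Prob\big(T\norm{\widehat w-w^\star}^2\le(1-\varepsilon)\tr V_\GLS\big)\to0 .
\label{eq:hard}
\end{equation}
The estimator may depend on the graph, the prior, and the residual law. Node masks and observation noise can be simulated from the record, so~\eqref{eq:hard} also covers intermittent observations and the particle filter of~\cite{peng} with any polynomial budget.

\subsection{One Non-Gaussian Node}

\begin{theorem}
\label{thm:star}
Let Assumption~\ref{ass:lwe} hold, and let
\[
e_T<e_G+\min\{e_\Delta,e_G\}.
\]
There is a star with at most $N^{e_\Delta}$ leaves that is least-squares hard when the hub has the comb law and every other residual is standard Gaussian. [Proved in Appendix~\ref{app:star}.]
\end{theorem}

\begin{remark}
The reduction hides the LWE secret in a weight perturbation $u$ whose norm is slightly larger than the comb spacing $h$. With $d$ leaves, $u$ is smaller than the least-squares error when $T\ll dG$. However, $T\norm{u}^2$ can be large, so adding $u$ to the weights would visibly change the law of the record. We instead generate a Gaussian record first and then redraw the weights from their posterior, using $u$ as one summand of the posterior noise. Finally, we round the hub trajectory onto the comb. The rounding is undetectable at the leaves when $T\ll G^2$. These are the two branches of the threshold in~\eqref{eq:Tupper}.
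\end{remark}

\subsection{A Common Law at Every Node}

The star construction fails if the leaves also carry combs, because each leaf then exposes its single weight. Every endpoint must be protected by secrets that are also used at other nodes. We therefore need LWE to remain hard when a matrix and its transpose are both sampled.

\begin{lemma}[Two-sided LWE]
\label{lem:two}
Let Assumption~\ref{ass:lwe} hold, let $m=n(n+1)$, and let $X\in\Z^{m\times m}$ have independent entries uniform on $[-m^4,m^4]\cap\Z$. Let $\sigma$ be inverse polynomial in $n$. Consider polynomially many samples
\[
(a,\ a',\ Xa'+f,\ X^\top a+f')\in\Tor^{4m},
\]
with fresh uniform $a,a'$ and fresh $f,f'\sim\calN(0,\sigma^2\Id)$. Every polynomial-time test has advantage $o(1)$, as $n\to\infty$, in distinguishing them from uniform samples. [Proved in Appendix~\ref{app:common}.]
\end{lemma}

The proof combines a gadget trapdoor in the style of~\cite{mp} with the lossy-mode and noise-flooding arguments of~\cite{gkpv}.

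\begin{theorem}
\label{thm:common}
Let Assumption~\ref{ass:lwe} hold, and let $e_T<e_G$. For every $e_\Delta\in(0,1]$, there is a balanced complete bipartite graph of degree at most $N^{e_\Delta}$ that is least-squares hard when every node has the comb law. [Proved in Appendix~\ref{app:common}.]
\end{theorem}

\subsection{The Gap and the Threshold}

\begin{proposition}
\label{prop:gap}
On the instances of Theorems~\ref{thm:star} and~\ref{thm:common}, the following hold uniformly over $w^\star\in\mathcal B$, without Assumption~\ref{ass:lwe}.

\emph{(a)} Ordinary least squares satisfies
\[
T\,\E[\norm{\widehat w-w^\star}^2\one_\calE]\le(1+o(1))\tr V_\GLS
\]
for an event $\calE$ of probability $1-o(1)$.

\emph{(b)} An estimator based on exhaustive search is efficient and satisfies $T\norm{\widehat w-w^\star}^2=O_P(G^{-1}\tr V_\GLS)$.

[Proved in Appendix~\ref{app:gap}.]
\end{proposition}

\begin{corollary}
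\label{cor:threshold}
Let Assumption~\ref{ass:lwe} hold and let $e_T>e_\Delta$. Consider all graphs of degree at most $N^{e_\Delta}$ and all laws satisfying Assumption~\ref{ass:res}, with access to their smoothed scores and informations. A uniformly efficient polynomial-time estimator exists if $e_T>e_G+\min\{e_\Delta,e_G\}$. If $e_T<e_G+\min\{e_\Delta,e_G\}$, none exists, and on some instances the squared error of every polynomial-time estimator is at least of order $G$ times that of an efficient one.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}. The second follows from Theorem~\ref{thm:star}, because Appendix~\ref{app:gap} shows that every efficient estimator obeys the error bound of Proposition~\ref{prop:gap}(b) on the star.
\end{proof}

\section{Limitations}

The results have four limitations. First, the lower bounds are conditional on LWE and are worst-case statements. The comb has many narrow modes, and laws with few modes may be much easier. Second, with a common law at all nodes, the bounds leave the range $G\ll T\ll G\min\{\Delta,G\}$ open. Third, Theorem~\ref{thm:upper} needs a known support, observed states, exact scores, and independent, state-independent residual coordinates. Only Theorem~\ref{thm:radius} and Corollary~\ref{cor:radius} cover the full residual class of~\cite{peng}. Fourth, the threshold is sharp in its exponent only, and the algorithm is analyzed only for records longer than the degree.

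\section{Conclusion}

Assuming LWE, an exact diffusion score need not help a polynomial-time estimator at all. In the oracle model with $T\gg\Delta$, the worst-case threshold is $G\min\{\Delta,G\}$ steps, up to subpolynomial factors. Below it, there are networks on which least squares is optimal down to the constant. Above it, annealing attains the Cram\'er--Rao risk on every network. The record length that the analysis of~\cite{peng} calls for can thus be shortened by a large power of $G$, and no polynomial-time method can lower the exponent further.

\appendices

\section{Auxiliary Lemmas}

Let $\Sigma_x$ be the stationary covariance. Under Assumption~\ref{ass:res}, $\frac12\Id\preceq\Sigma_x\preceq C\Id$.

\begin{lemma}[Design]
\label{lem:design}
Let Assumption~\ref{ass:res} hold, let the weights be admissible, and let the record be stationary or started from $\calN(0,\Id)$. Each of the following fails with negligible probability.

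(i) $\norm{x_t}_\infty\le\ell$ for all $t\le T$.

(ii) For a given random vector $D$ that is determined by time $t_0$, $|\ip{D}{x_t}|\le\ell\norm{D}$ for all $t_0+\ell^2\le t\le T$.

(iii) For given $d$ nodes and $n'\ge d\ell^4$ consecutive times, the empirical second-moment matrix is $(1\pm C/\ell)$ times the corresponding block of $\Sigma_x$.
\end{lemma}

\begin{proof}
Write $x_t=A^{t-t_0}x_{t_0}+\sum_{k<t-t_0}A^kr_{t-k}$. Every unit linear functional of the sum, or of $x_t$, is $C$-sub-Gaussian. This gives (i). It also gives (ii), since the first term then has norm at most $\bar a^{\ell^2}\sqrt N\ell\le1$.

For (iii), fix a unit vector $v$. The $n'$ values $\ip{v}{x_t}$ are the image of independent sub-Gaussian variables under a linear map of norm at most $1/(1-\bar a)$. By the Hanson--Wright inequality~\cite{rv}, their mean square deviates from its expectation by more than $1/\ell$ with probability at most $2e^{-cn'/\ell^2}$. The expectation is $v^\top\Sigma_xv+O(1/n')$. Take a union bound over a $\frac14$-net of size $9^d$.
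\end{proof}

To \emph{draw $\calN(\mu,\varsigma^2)$ on a coset} of $q\Z$ means to pick a point $y$ of the coset with probability proportional to $\varphi_{\varsigma^2}(y-\mu)$. Vectors are drawn coordinatewise.

\begin{lemma}[Randomized rounding, cf.~\cite{peikert}]
\label{lem:round}
Let $\varsigma\ge q\ell/2$, and let a coset of $q\Z$ be chosen with density $g/q$ on $\R/q\Z$. Drawing $\calN(\mu,\varsigma^2)$ on it gives the density $(1+\negl)\varphi_{\varsigma^2}(y-\mu)g(y)$, uniformly in $y$ and $\mu$. On every fixed coset, $\E(y-\mu)^2\le C\varsigma^2$.
\end{lemma}

\begin{proof}
By Poisson summation, $q\sum_k\varphi_{\varsigma^2}(y+kq)=1+O(e^{-2\pi^2\varsigma^2/q^2})$ for all $y$. This identifies the normalizing constant. The moment bound follows from the same identity and $y^2\varphi_{\varsigma^2}(y)\le C\varsigma^2\varphi_{2\varsigma^2}(y)$.
\end{proof}

We use $g=1$ for a uniform coset. For the coset $h(\zeta+\Z)$ with $\zeta\sim\calN(0,(2\pi)^{-2})$, we have $g=H$ by~\eqref{eq:H}.

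On a hard graph, the \emph{Gaussian model} draws $w\sim\Pi$, starts from $x_0\sim\calN(0,\Id)$, and uses standard Gaussian residuals. The \emph{comb model} is the same, except that the comb nodes have residual density proportional to $\varphi H$. Let $\bar\Omega$ be $\Omega_\GLS$ for weights $\bar w\one$ and unit variances, and put $\bar v=\tr\bar\Omega^{-1}$.

\begin{lemma}[Gaussian benchmark]
\label{lem:gauss}
(i) $\bar\Omega\succeq2\Id$ and $\bar v\ge cM$. For the hard residual laws, $\tr V_\GLS=(1+o(1))\bar v$ uniformly on $\mathcal B$.

(ii) In the Gaussian model, the posterior of $w$ is Gaussian with precision $Q=\tau^{-2}\Id+\sum_{t<T}\Xi(x_t)^\top\Xi(x_t)$. With probability $1-o(1)$, $Q=(1\pm o(1))T\bar\Omega$.

(iii) In the Gaussian model, every randomized estimator satisfies $\Prob(T\norm{\widehat w-w}^2\le(1-\varepsilon)\bar v)\to0$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
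(i) With unit variances, $u^\top\Omega_\GLS u=\tr(L(u)\Sigma_xL(u))$ and $\Sigma_x=(\Id-A^2)^{-1}\succeq\Id$. Since $\norm{L(u)}_F^2\ge2\norm{u}^2$, we get $\bar\Omega\succeq2\Id$. The diagonal entries of $\bar\Omega$ are bounded, so $\bar v\ge M^2/\tr\bar\Omega\ge cM$. On $\mathcal B$, $\norm{A(w)-A(\bar w\one)}\le1/\ell$, and the comb variance is $1+\negl$. Hence $\Sigma_x$, and with it $\Omega_\GLS$, changes by a factor $1\pm o(1)$.

(ii) The conditional mean is affine in $w$, which gives the posterior. The estimate follows from Lemma~\ref{lem:design}(iii), the argument in (i), and $\tau^{-2}=o(T)$.

(iii) By Anderson's inequality~\cite{anderson}, a ball of given radius has the largest posterior mass when it is centered at the posterior mean. On the event in (ii), $T$ times the squared distance to that mean has posterior expectation $(1+o(1))\bar v$ and variance $2T^2\tr Q^{-2}=O(M)$. Since $M\to\infty$, Chebyshev's inequality concludes.
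\end{proof}

\begin{lemma}[Transfer]
\label{lem:transfer}
Suppose that two distributions, called structured and uniform, can be distinguished in polynomial time only with advantage $o(1)$. Suppose a polynomial-time map turns a sample into a vector $w'$ and a record $x$. Suppose that in each case there is a random $w$ with $T\norm{w-w'}^2=o_P(M)$ such that $(w,x)$ is within $o(1)$ in total variation of the comb model in the structured case, and of the Gaussian model in the uniform case. If this holds for records of length $T+\lceil\ell^2\rceil$, then the instance is least-squares hard.
\end{lemma}

\begin{proof}
Discard the first $\lceil\ell^2\rceil$ states. For $w\in\mathcal B$, the rest is within negligible total variation of a stationary record. Indeed, the initial state contributes a shift of negligible norm, and the latest residual has a Gaussian part of variance at least $1/G$. Conditioning on $\mathcal B$ and truncating the comb are also negligible changes. Isolated nodes are simulated independently.

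Run the estimator and accept if $T\norm{\widehat w-w'}^2\le(1-\varepsilon/2)\bar v$. By Lemma~\ref{lem:gauss}, the test accepts with probability $o(1)$ in the uniform case. In the structured case, it accepts with at least the probability in~\eqref{eq:hard}, less $o(1)$. That probability must therefore tend to zero.
\end{proof}

The extra $\lceil\ell^2\rceil$ steps change $T$ by a factor $1+o(1)$, so we keep writing $T$ in the reductions.

\section{Proof of Theorem~\ref{thm:radius}}
\label{app:radius}

By scaling, take $\kappa=1$. Let $f=\sqrt p$, and let $v'$ be any unit vector. Write $\epsilon'=\ip{v'}{\epsilon}$.

\emph{Step 1: high derivatives of $f$.} For complex $z$, $p(u+zv')=p(u)\Phi_u(z)$, where
\[
\Phi_u(z)=\E[e^{-z\epsilon'-z^2/2}\mid U=u].
\]
Put $\lambda(u)=1+\log\E[e^{\epsilon'^2/4}\mid U=u]\ge1$. If $|z|^2\le1/(32\lambda)$, then
\[
|z\epsilon'|+\frac{|z|^2}2\le\frac{\epsilon'^2}{16\lambda}+\frac18+\frac1{64}.
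\]
Jensen's inequality gives $|\Phi_u(z)-1|\le e^{1/4+1/8+1/64}-1<\frac12$. Thus $\sqrt{\Phi_u}$ is analytic and bounded by $2$ on this disc, and Cauchy's estimate gives $|\partial_{v'}^kf|\le2\,k!\,(32\lambda)^{k/2}f$. Since $\E\lambda(U)^k\le k!\,\E e^{\lambda(U)}=k!\,e\sqrt2$,
\begin{equation}
\int(\partial_{v'}^kf)^2\le16\cdot32^k(k!)^3 .
\label{eq:high}
\end{equation}

\emph{Step 2: interpolation.} We trade high derivatives for logarithms, an idea used for Gaussian mixtures in~\cite{jz}. By Plancherel's theorem and H\"older's inequality,
\begin{multline*}
\int(\partial_{v'}\partial_vf)^2\le\Big(\int(\partial_vf)^2\Big)^{1-1/k}\\
\times\Big(\int(\partial_{v'}^{k+1}f)^2+\int(\partial_v^{k+1}f)^2\Big)^{1/k}.
\end{multline*}
Here $\int(\partial_vf)^2=I_v/4$ and $I_v\ge e^{-\Lambda}$. Taking $k=\lceil\Lambda\rceil$ and using~\eqref{eq:high},
\begin{equation}
\int(\partial_{v'}\partial_vf)^2\le C\Lambda^3I_v .
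\label{eq:second}
\end{equation}

\emph{Step 3: a weighted moment bound.} Let $Y$ satisfy $\E Y^4\le C$ and $\E Y^2\le y$ with $y\ge e^{-\Lambda}$. For every random variable $W$, two uses of H\"older's inequality give
\begin{equation}
\E Y^2|W|\le Cy^{1-\frac2{\Lambda+1}}\norm{W}_{L^{\Lambda+1}}\le Cy\norm{W}_{L^{\Lambda+1}} .
\label{eq:holder}
\end{equation}
By Tweedie's formulas, $s_v(U)=-\E[\ip{v}{\epsilon}\mid U]$ and
\[
\partial_{v'}s_v(U)=\operatorname{Cov}(\ip{v}{\epsilon},\epsilon'\mid U)-\ip{v}{v'}.
\]
Both have bounded fourth moments, and $\norm{s_{v'}(U)^2}_{L^{\Lambda+1}}\le C\Lambda$. Hence~\eqref{eq:holder} gives $\E s_v^2s_{v'}^2\le C\Lambda I_v$. The identity $f\partial_{v'}s_v=2\partial_{v'}\partial_vf-\frac12fs_vs_{v'}$ and~\eqref{eq:second} now yield
\[
\E(\partial_{v'}s_v(U))^2\le C\Lambda^3I_v .
\]

\emph{Step 4: translation.} For $|t|\le\Lambda^{-1/2}$, let $W=e^{t\epsilon'-t^2/2}$, so that $\norm{W}_{L^{\Lambda+1}}=e^{\Lambda t^2/2}\le\sqrt e$. A Gaussian change of measure and~\eqref{eq:holder} give
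\[
\E(\partial_{v'}s_v(U+tv'))^2=\E[(\partial_{v'}s_v(U))^2W]\le C\Lambda^3I_v .
\]
Integrating along $v'=\delta/\norm{\delta}$ proves~\eqref{eq:stab}.

The score is Lipschitz and $p$ has Gaussian tails, so we may differentiate $F$ under the integral and integrate by parts:
\[
v^\top\nabla^2F(\delta)v=-\E\,\partial_vs_v(U+\delta)=\E[s_v(U)s_v(U+\delta)].
\]
The Cauchy--Schwarz inequality and~\eqref{eq:stab} give~\eqref{eq:curv}. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\emph{Step 1: one scoring step.} Fix a node, a block, and a level $\kappa$, and drop their indices. Since $\Var(c_i+\kappa\epsilon)\le3$, we have $I\ge\frac13$, and Theorem~\ref{thm:radius} applies with $\Lambda=2+\log(3G)\le C\ell$. Let $\theta$ be the current estimate and $\theta^+$ the next one. We claim that if
\[
\norm{\theta-\theta^\star}\le\kappa\ell^{-3},\qquad n_0\kappa^2I\ge1,\qquad n_0\ge d\ell^4,
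\]
then, except with negligible probability,
\begin{multline}
\norm{\theta^+-\theta^\star}\le\tfrac14\norm{\theta-\theta^\star}\\
+C\ell^4\min\big\{\sqrt{d/(TI)},\ (TI)^{-1/4}\big\}.
\label{eq:step}
\end{multline}

Let $\calF_t$ be generated by the states up to time $t$ and the noise injected earlier. Put $\delta_t=\ip{\theta^\star-\theta}{z_t}$. The argument of the score in~\eqref{eq:work} is $U_t+\delta_t$, where $U_t$ has the law of $c_i+\kappa\epsilon$ and is independent of $\calF_t$. Decompose
\[
s(U_t+\delta_t)=-I\delta_t+q_t+\xi_t,
\]
with $q_t$ being $\calF_t$-measurable and $\E[\xi_t\mid\calF_t]=0$. The working response is then
\begin{equation}
y_t=\ip{\theta^\star}{z_t}-(q_t+\xi_t)/I .
\label{eq:y}
\end{equation}

By Lemma~\ref{lem:design}, we may assume $\norm{x_t}_\infty\le\ell$ and $|\delta_t|\le\ell\norm{\theta-\theta^\star}$. These conditions, and the assumed bound on $\norm{\theta-\theta^\star}$, are $\calF_t$-measurable. In moment calculations we set $\xi_t=0$ when one of them fails, which preserves the martingale property.

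Put $\varrho=C\ell^{5/2}\norm{\theta-\theta^\star}/\kappa\le C\ell^{-1/2}$. Since $F'(\delta)=-\E s(U+\delta)$ vanishes at zero, Theorem~\ref{thm:radius} gives
\begin{equation}
|q_t|\le\varrho I|\delta_t|,\qquad \E[\xi_t^2\mid\calF_t]\le(1+\varrho)^2I .
\label{eq:qxi}
\end{equation}
Tweedie's formula and the change of measure in Appendix~\ref{app:radius} also give $\norm{\xi_t}_{L^\ell}\le C\sqrt\ell/\kappa$.

The martingale Rosenthal inequality~\cite{hitczenko} bounds the $L^k$ norm of a martingale, for $k\ge2$, by $Ck$ times the sum of the $L^k$ norms of its conditional square function and of its largest increment. With $k=\ell$, each coordinate of $\sum_tz_t\xi_t$ has $L^\ell$ norm at most
\[
C\ell^2\big(\sqrt{n_0I}+n_0^{1/\ell}\sqrt\ell/\kappa\big)\le C\ell^{5/2}\sqrt{n_0I}.
\]
By Markov's inequality, $\norm{\sum_tz_t\xi_t}_\infty\le\ell^3\sqrt{n_0I}$ except with negligible probability.

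Let $D=\theta^+-\theta^\star$. Since $\theta^\star$ is feasible, optimality of $\theta^+$ and~\eqref{eq:y} give
\[
\sum_t\ip{D}{z_t}^2\le-I^{-1}\sum_t(q_t+\xi_t)\ip{D}{z_t}.
\]
With Lemma~\ref{lem:design}(iii), this becomes
\[
\norm{D}^2\le C\varrho\norm{\theta-\theta^\star}\norm{D}+C\ell^3(n_0I)^{-1/2}\norm{D}_1 .
\]
Now $\norm{D}_1\le\min\{\sqrt d\norm{D},6\}$ proves~\eqref{eq:step}. The same argument with $q_t=0$, $\xi_t=-r_{t+1,i}$, and $I=1$ bounds the error on block $0$ by the last term of~\eqref{eq:step}.

\emph{Step 2: annealing.} Under~\eqref{eq:Tupper}, the conditions on $n_0$ hold at every level. The last term of~\eqref{eq:step} is at most $C\ell^{-17/2}G^{-1/2}\le\frac14\sigma_i\ell^{-8}$. To see this, use the first entry of the minimum if $\Delta\le G$ and the second otherwise. Since $\kappa_{j+1}\ge\kappa_j/2$, induction shows that the error entering block $j$ is at most $\kappa_j\ell^{-3}$.

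At least $\log_2(GT)$ blocks use the level $\sigma_i$, and they contract the earlier error by $(GT)^{-2}$. Therefore, except with negligible probability, every node ends with
\begin{equation}
\norm{\theta_i-\theta_i^\star}\le\min\big\{\sigma_i\ell^{-8},\ C\ell^4\sqrt{d_i/(TI_i)}\big\}.
\label{eq:pilot}
\end{equation}

\emph{Step 3: the final fit.} The final block has $n'=(1-o(1))T$ pairs. Write $\Xi_t=\Xi(x_t)$, and collect the terms of~\eqref{eq:y} over the nodes into vectors $q_t$ and $\xi_t$. Since $A(w)x_t=\beta x_t-\Xi_tw$,
\[
\widehat w-w^\star=\widehat\Omega^{-1}\frac1{n'}\sum_t\Xi_t^\top(q_t+\xi_t),
\]
where $\widehat\Omega=\frac1{n'}\sum_t\Xi_t^\top\diag(I_i)\Xi_t$. Each $[\Xi_tu]_i$ is linear in $z_{t,i}$, so Lemma~\ref{lem:design}(iii) gives $\widehat\Omega=(1\pm C/\ell)\Omega_0$. By~\eqref{eq:pilot}, the bounds~\eqref{eq:qxi} hold with $\varrho=C\ell^{-11/2}$.

Weighted least squares is a projection. Hence the contribution of the $q_t$ has squared $\widehat\Omega$-norm at most
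\[
\frac1{n'}\sum_{t,i}\frac{q_{t,i}^2}{I_i}\le C\varrho^2\sum_iI_i\norm{\theta_i-\theta_i^\star}^2\le\frac{CM}{\ell^3T},
\]
where we used $\sum_id_i\le4M$. Given $\calF_t$, the coordinates of $\xi_t$ are independent and centered. Thus $\frac1{n'}\sum_t\Xi_t^\top\xi_t$ has covariance at most $(1+\varrho)^2\Omega_0/n'$, and its expected squared $\Omega_0^{-1}$-norm is at most $(1+o(1))M/T$. The triangle inequality gives~\eqref{eq:eff}, with $\calE$ the intersection of the events used above. \qed

\section{Proof of Theorem~\ref{thm:star}}
\label{app:star}

\emph{Step 1: parameters.} The hypothesis allows us to fix $e_d$ and $e_n$ with
\begin{gather*}
\max\{0,e_T-e_G\}<e_d<\min\{e_T/2,e_\Delta\},\\
0<e_n<e_d-\max\{0,e_T-e_G\}.
\end{gather*}
The star has hub $0$ and $d=\lfloor N^{e_d}\rfloor$ leaves, so $M=d$. Put
\[
n=\lfloor N^{e_n}\rfloor,\qquad\nu^2=2n\ell^2h^2/d,\qquad\eta=\ell h .
\]
Then $n<d$ for large $N$ and $T\nu^2\to0$. Also $T\eta^4\to0$, because $e_T<2e_G$.

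The input is $(a_t,b_t)_{t<T}$. It is either uniform or structured, with $b_t=\ip{s}{a_t}+\zeta_t$ and $\zeta_t\sim\calN(0,(2\pi)^{-2})$. In the uniform case, let $s$ be an independent sign vector used only in the analysis.

Draw a Haar-distributed $O\in\R^{d\times n}$ with orthonormal columns in $\one^\perp$, and draw $R>0$ with $R^2/\nu^2\sim\chi^2_{d-1}$. Define
\[
u=ROs/\sqrt n,\qquad\lambda=R/(h\sqrt n).
\]
Then $u\sim\calN(0,\nu^2P)$, where $P$ projects onto $\one^\perp$. We have $T\norm{u}^2=o_P(d)$, and $\lambda\ge\ell$ except with negligible probability. The reduction knows $O$ and $\lambda$ but not $u$.

\emph{Step 2: a Gaussian record that carries the input.} Draw weights from $\Pi$ and simulate the Gaussian model with one change. Let $y_t\in\R^d$ be the leaf part of $x_t$. Given the past, $O^\top y_t$ is Gaussian with identity covariance and independent of the other components of $x_t$. For $t<T$, draw it on the coset $(a_t+\Z^n)/\lambda$.

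The $a_t$ are uniform. By Lemma~\ref{lem:round}, up to negligible total variation, the record $x$ has its Gaussian-model law and is independent of $(O,R,s)$ and of the $\zeta_t$. In the structured case, $s$ is an integer vector and $\lambda O^\top y_t\equiv a_t$, so
\begin{equation}
hb_t\equiv\ip{u}{y_t}+h\zeta_t\pmod h .
\label{eq:bt}
\end{equation}

\emph{Step 3: redrawing the weights.} Discard the weights of Step~2 and compute the posterior $\calN(\mu,Q^{-1})$ given $x$. For $v\perp\one$, the hub entry on the diagonal of $L(v)$ vanishes, so $\norm{L(v)}_F^2=3\norm{v}^2$. Thus $\norm{P\bar\Omega P}\le C$. By Lemma~\ref{lem:gauss}(ii), $\nu^2\norm{PQP}\le1$ with probability $1-o(1)$, and this is equivalent to $Q^{-1}\succeq\nu^2P$. On this event, draw
\[
w'\sim\calN(\mu,Q^{-1}-\nu^2P),
\]
and set $w=w'+u$. Otherwise output anything. Since $u$ is independent of $x$, the vector $w$ has the posterior law. Hence $(w,x)$ is within $o(1)$ of the Gaussian model.

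\emph{Step 4: rounding the hub.} Let $\mathbf e$ be the coordinate vector of the hub. Put $\tilde x_0=x_0$ and $\tilde x_{t+1}=x_{t+1}+\psi_{t+1}\mathbf e$, where $\psi_{t+1}$ is $\calN(0,\eta^2)$ drawn on the coset of $h\Z$ for which
\[
[\tilde x_{t+1}-A(w')\tilde x_t]_0\equiv hb_t\pmod h .
\]
The reduction outputs $(w',\tilde x)$.

Let $\tilde r_0=x_0$ and $\tilde r_{t+1}=\tilde x_{t+1}-A(w)\tilde x_t$. Because $u\perp\one$ and the leaves are unchanged,
\[
[A(w)\tilde x_t]_0=[A(w')\tilde x_t]_0+\ip{u}{y_t}.
\]
In the structured case,~\eqref{eq:bt} shows that the coset condition reads $\tilde r_{t+1,0}\equiv h\zeta_t$. By Lemma~\ref{lem:round}, given $(w,x)$ and the earlier increments, $\psi_{t+1}$ has density
\[
(1+\negl)\,\varphi_{\eta^2}(\psi_{t+1})H(\tilde r_{t+1,0}).
\]

\emph{Step 5: the output law.} At a cost of $o(1)$, take $(w,x)$ to follow the Gaussian model exactly, and fix $w\in\mathcal B$. Let $r$ be the standard Gaussian vector formed by $x_0$ and the residuals of $x$. Then $\tilde r=r+B\psi$, where
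\[
(B\psi)_t=\psi_t\mathbf e-\psi_{t-1}A(w)\mathbf e,\qquad\psi_0=\psi_{-1}=0,
\]
and $\norm{B}\le2$. In the structured case, $\tilde r$ therefore has density
\[
(1+\negl)\,\varphi_{\Id+\eta^2BB^\top}(\tilde r)\,\mathcal H(\tilde r),\quad\mathcal H(\tilde r)=\prod_{t=1}^TH(\tilde r_{t,0}).
\]
In the comb model, the density is $(1+\negl)\varphi\mathcal H$.

The matrix $\eta^2BB^\top$ has at most $T$ nonzero eigenvalues $\lambda_j$, each at most $4\eta^2$. The geometric mean of $\varphi$ and $\varphi_{\Id+\eta^2BB^\top}$ is a centered Gaussian density multiplied by
\[
\prod_j\Big(1-\frac{\lambda_j^2}{(2+\lambda_j)^2}\Big)^{1/4}\ge(1-4\eta^4)^{T/4}\to1 .
\]
By~\eqref{eq:H}, $\mathcal H$ has nonnegative Fourier coefficients and constant term one. Its integral against any centered Gaussian density is thus at least one. The Hellinger affinity of the two laws tends to one, so $(w,\tilde x)$ is within $o(1)$ of the comb model.

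In the uniform case, the cosets in Step~4 are uniform. The same calculation with $\mathcal H=1$ shows that $(w,\tilde x)$ is within $o(1)$ of the Gaussian model. Lemma~\ref{lem:transfer} concludes. \qed

\section{Proofs of Lemma~\ref{lem:two} and Theorem~\ref{thm:common}}
\label{app:common}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let there be $T$ samples, and put $\alpha=\sigma/(Tm^4)$.

\emph{A trapdoor distribution.} Draw independent sign matrices $S_0,\ldots,S_{n-1}\in\{\pm1\}^{n\times n}$ once. A trapdoor vector $a=(a^*,a^{(0)},\ldots,a^{(n-1)})\in\Tor^m$ has $a^*$ uniform on $\Tor^n$ and
\[
a^{(j)}=S_ja^*+2^j\hat a+g_j,\qquad g_j\sim\calN(0,\alpha^2\Id),
\]
where $\hat a$ is the point of $2^{-n}\Z^n$ nearest to $a^*$. Since $\hat a$ is computable from $a^*$, Assumption~\ref{ass:lwe} makes $T$ such vectors indistinguishable from uniform ones.

Put $v_j=a^{(j)}-S_ja^*$, and define $K\in\Z^{m\times m}$ by
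\[
K^\top a=\big(v_0-a^*,\ (v_j-2v_{j-1})_{1\le j<n},\ 2v_{n-1}\big).
\]
Its entries are at most $3$ in absolute value. It is nonsingular: over the reals, $K^\top a=0$ forces $v_{n-1}=0$, then every $v_j=0$, then $a^*=0$, and so $a=0$. For a trapdoor vector, $K^\top a$ is congruent modulo one to
\[
\big(\hat a-a^*+g_0,\ (g_j-2g_{j-1})_{1\le j<n},\ 2g_{n-1}\big),
\]
which has mean squared norm $O(m\alpha^2)$.

\emph{Hybrids.} Starting from the structured samples, make the following changes in order.
\begin{enumerate}[leftmargin=1.5em]
\item Replace each $a$ by a trapdoor vector. This is undetectable by Assumption~\ref{ass:lwe}.
\item Replace $X$ by $X+KY$, with $Y$ uniform on $\{\pm1\}^{m\times m}$. The entries of $KY$ are at most $3m$ in absolute value, so this costs $O(1/m)$ in total variation. The last two components are now
\[
Xa'+KYa'+f,\qquad X^\top a+Y^\top K^\top a+f'.
\]
\item Delete $Y^\top K^\top a$, and replace $KYa'$ by $K(Ya'+g')$ with fresh $g'\sim\calN(0,\alpha^2\Id)$. Both changes shift $f$ or $f'$ by an independent vector of mean squared norm $O(m^3\alpha^2)$. The total Kullback--Leibler cost is $O(Tm^3\alpha^2/\sigma^2)=o(1)$.
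\item The matrix $Y$ now occurs only in $Ya'+g'$. Replace these vectors by uniform ones, using Assumption~\ref{ass:lwe} in dimension $m$. A nonsingular integer matrix preserves the uniform law on $\Tor^m$, so the third component becomes uniform and independent of the others.
\item The samples can now be generated from the vectors $a$ without knowing $K$. Replace each $a$ by a uniform vector, as in the first change.
\item Replace $X^\top$ by $X^\top+Y'$ for a fresh sign matrix $Y'$, at total-variation cost $O(m^{-2})$. Then replace $Y'a+f'$ by a uniform vector, using Assumption~\ref{ass:lwe}.
\end{enumerate}
The samples are now uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Let $n=\lfloor N^{e_n}\rfloor$, $m=n(n+1)$, and $\eta=\ell h$. The graph is $K_{m+1,m+1}$, so $N_0=2m+2$. Fix $e_n>0$ so small that $N_0\le\min\{N^{e_\Delta},N^{-c}\sqrt T\}$ and
\begin{equation}
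T\ell^4m^{13}/G\to0 .
\label{eq:small}
\end{equation}

\emph{Step 1: a Laplacian secret.} Let $B$ be the identity of size $m$ with the row $-\one^\top$ appended. For $X$ as in Lemma~\ref{lem:two}, put
\[
W=BXB^\top,\qquad\Gamma=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}.
\]
The integer matrix $W$ has zero row and column sums, and $\norm{W}_F\le2m^6$. The edge perturbation $u_{ij}=\ell hW_{ij}$ therefore satisfies
\[
A(w'+u)=A(w')+\ell h\Gamma
\]
for every $w'$, and $T\norm{u}^2\to0$ by~\eqref{eq:small}.

Take samples from Lemma~\ref{lem:two} with $\sigma=1/(Tm^2)$. Lift $a$ and $a'$ to uniformly random preimages in $\Tor^{m+1}$ under $B^\top$, and stack these into $a_t\in\Tor^{N_0}$. Multiply the last two components by $B$, stack them, and add $\zeta_t\sim\calN(0,(2\pi)^{-2}\Id)$ to obtain $b_t$.

In the structured case, dropping the small shifts $Bf$ and $Bf'$ costs $o(1)$ and leaves $b_t=\Gamma a_t+\zeta_t$. In the uniform case, each half of $b_t$ has $m$ uniform coordinates. Its coordinate sum is independent of them and is Gaussian with variance $(m+1)/(4\pi^2)$, hence uniform modulo one up to a negligible error. So the $(a_t,b_t)$ are then uniform up to negligible total variation.

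\emph{Step 2: the record.} Draw $w'\sim\Pi$. Draw $x_0=\bar x_0$ as $\calN(0,\Id)$ on $(a_0+\Z^{N_0})/\ell$. For $t\ge0$, with $\mu_t=A(w')x_t$, draw
\begin{align*}
\bar x_{t+1}&\ \text{as }\calN(\mu_t,(1-\eta^2)\Id)\text{ on }(a_{t+1}+\Z^{N_0})/\ell,\\
x_{t+1}&\ \text{as }\calN(\bar x_{t+1},\eta^2\Id)\text{ on }\mu_t+h(b_t+\Z^{N_0}).
\end{align*}
Output $(w',x)$. In the uniform case, Lemma~\ref{lem:round} shows that this is the Gaussian model with $w=w'$, up to a negligible error.

\emph{Step 3: the structured case.} Fix $X$ and put $w=w'+u$. Since $\norm{u}^2/\tau^2\le T\norm{u}^2\to0$, the law of $w$ is within $o(1)$ of $\Pi$. Fix $w\in\mathcal B$.

Because $\Gamma$ is an integer matrix, $b_t\equiv\ell\Gamma\bar x_t+\zeta_t$. Replace this by $\ell\Gamma x_t+\zeta_t$. By the chain rule, Lemma~\ref{lem:round}, and~\eqref{eq:small}, the Kullback--Leibler cost is at most
\[
C\ell^2\norm{\Gamma}^2\sum_t\E\norm{x_t-\bar x_t}^2\le C\ell^2m^{12}\,TN_0\eta^2\to0 .
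\]
Let $\delta_t=\ell h\Gamma x_t$ and $r=x_{t+1}-A(w)x_t=x_{t+1}-\mu_t-\delta_t$. After the replacement, the second coset condition reads $r\equiv h\zeta_t$ modulo $h$. The vectors $a_{t+1}$ and $\zeta_t$ are fresh, so two uses of Lemma~\ref{lem:round} show that, given the past, $r$ has density
\[
(1+\negl)\,\varphi(r+\delta_t)\prod_iH(r_i).
\]
In the comb model, the density has the same form with $\delta_t=0$, and $r$ is centered. The divergence of the comb model from the simulated one is thus
\[
\tfrac12\sum_t\E\norm{\delta_t}^2+\negl\le CT\ell^2h^2m^{12}N_0+\negl\to0,
\]
with the expectation taken in the comb model. Pinsker's inequality and Lemma~\ref{lem:transfer} conclude.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

\emph{(a)} Write $\Omega=\Omega_\GLS$ and $\Xi_t=\Xi(x_t)$. The least-squares error is $-\widehat\Omega^{-1}g$, where $\widehat\Omega=T^{-1}\sum_t\Xi_t^\top\Xi_t$ and $g=T^{-1}\sum_t\Xi_t^\top r_{t+1}$. The martingale average $g$ has covariance $(1\pm\negl)\Omega/T$. On the event of Lemma~\ref{lem:design}(iii), $\widehat\Omega=(1\pm C/\ell)\Omega$. Since $\Omega\succeq\Id$,
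\[
\norm{(\widehat\Omega^{-1}-\Omega^{-1})g}^2\le C\ell^{-2}\norm{g}_{\Omega^{-1}}^2,
\]
and the right side has expectation $o(M/T)$. Finally, $T\,\E\norm{\Omega^{-1}g}^2=(1+\negl)\tr V_\GLS$ and $\tr V_\GLS\ge cM$.

\emph{(b)} By~\eqref{eq:H}, the characteristic function of the comb law is $\sum_ke^{-k^2/2}e^{-(y-k\omega)^2/2}+\negl$. Only the term with $k\omega$ nearest to $y$ can be non-negligible. Hence both the comb law and the Gaussian law have characteristic function at most $e^{-\min\{1,y^2\}/2}+\negl$ in modulus.

For a comb node $i$, maximize
\[
\Psi(\theta)=\frac1{n_0}\sum_{t\in\text{block }0}\cos\big(\omega(x_{t+1,i}-\ip{\theta}{z_{t,i}})\big)
\]
over a grid of mesh $1/(GT)$ in $[-1,1]^{d_i}$. The grid has at most $e^{CN_0\ell}$ points. Condition on the states up to time $t-1$ and average over $r_t$ and $r_{t+1}$. The $t$-th summand then has conditional mean at most
\[
e^{-1/2}\exp\big(-\tfrac12\min\{1,\omega^2\norm{\theta-\theta_i^\star}^2\}\big)+\negl .
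\]
Apply Azuma's inequality to the even and odd times separately, and take a union bound. Except with negligible probability, $\Psi$ exceeds this bound by at most $C\ell\sqrt{N_0/n_0}$ on the whole grid.

At $\theta_i^\star$ the summands are i.i.d.\ with mean $e^{-1/2}+\negl$. By Hoeffding's inequality and Lemma~\ref{lem:design}(i), the nearest grid point has $\Psi\ge e^{-1/2}-C\ell\sqrt{N_0/n_0}$. Since $N_0\le N^{-c}\sqrt T$, the maximizer satisfies $\norm{\theta-\theta_i^\star}\le N^{-c}G^{-1/2}$.

Start each comb node from this maximizer. Start each Gaussian node, for which $\sigma_i=1$, from least squares. Then run Algorithm~\ref{alg:main} with every block at level $\sigma_i$. By~\eqref{eq:combI}, $\sigma_i^2I_i\ge\frac13$ at all nodes, so the last term of~\eqref{eq:step} is at most $N^{-c}\sigma_i$. This gives~\eqref{eq:pilot}, and Step~3 of Appendix~\ref{app:upper} proves efficiency.

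Every edge has a comb endpoint, so~\eqref{eq:combI} and $\Sigma_x\succeq\frac12\Id$ give $\Omega_0\succeq(G/6)\Id$. Every efficient estimator therefore has $T\norm{\widehat w-w^\star}^2=O_P(M/G)$, and $M\le C\tr V_\GLS$. \qed

\end{document}
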